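# Sequential vs. Fixed Design Regrets for Generalized Linear Predictors in Every Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wu, Heidari, Grama and Szpankowski proved that, under logarithmic loss, the predictors $f(\langle w,x\rangle)$ with a Lipschitz link $f$ have sequential and fixed design minimax regrets of the same order when the dimension is $d=O(T^{1/2-\varepsilon})$. This paper removes the restriction on the dimension. For every $d$, the largest ratio of the two regrets over such links is shown to be of order**
$$\frac{\log T}{\log(\log T+\sqrt T/d)}+\sqrt{\log T\cdot\log_+\frac{\min\{d,T\}}{\sqrt T}}.$$
**In particular, (i) knowing the features in advance never saves more than a factor $O(\log T)$; (ii) this factor is attained for $d\ge T^{1/2+\varepsilon}$; and (iii) the condition $d=O(T^{1/2-\varepsilon})$ is necessary, already for one fixed link. The proof rests on an explicit two-point functional of the link. It determines both regrets up to the factor above, and the fixed design regret up to a constant when $d\ge T$.**

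## I. Introduction

Universal source coding judges a code by its excess length over the best code in a reference class [1]. This excess can be formalized in several ways, which are compared in [2]. Online learning adds features to the labels, and these may be disclosed before the game or one round at a time. Wu, Heidari, Grama and Szpankowski [3] showed that for generalized linear predictors of low dimension this choice changes the regret only by a constant factor. We determine how much it can matter in every dimension.

*a) Regrets in Information Theory:* An *expert* $p$ attaches to each *node* $y^{t-1}\in\{0,1\}^{t-1}$ a distribution $p_t$ on $\{0,1\}$. By Shtarkov's theorem [4], the worst case minimax regret against a family of experts is $\log S$, where
$$S=\sum_{y^T}\sup_p\prod_{t=1}^Tp_t(y_t)$$
is the *Shtarkov sum* of the family. Logarithms are natural, and $\log_+=\max\{\log,0\}$.

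*b) Regret in Online Learning:* Let $\mathcal B^d$ be the Euclidean unit ball. In round $t$ the learner sees $x_t\in\mathcal B^d$, predicts the label $y_t$, and pays the logarithmic loss. It competes with the experts $w\in\mathcal B^d$, where $w$ gives probability $f(\langle w,x_t\rangle)$ to the label 1. As in [3], the link belongs to the set $\mathcal F(L,c)$ of $L$-Lipschitz functions $f:\mathbb R\to[0,1]$ such that
$$f([-b,b])\supseteq[\tfrac12-cb,\tfrac12+cb]\qquad\text{for }0\le b\le1 .$$

**Fixed Design:** The features are known in advance. The maximal minimax regret $r_T^*(f)$ is the supremum of $\log S$ over feature *sequences* $x_1,\dots,x_T$.

**Sequential Design:** An adversary chooses the features online. By a theorem of Liu, Attias and Roy [5], the minimax regret $r_T^a(f)$ is the supremum of $\log S$ over feature *trees*, in which $x_t$ is a function of $y^{t-1}$.

Clearly $r_T^*\le r_T^a$. Theorem 2 of [3] states that both are $\Theta(d\log T)$ if $d=O(T^{1/2-\varepsilon})$. Problem 1 of [3] asks which classes have regrets of the same order, and whether a shattering condition forces $r_T^a\le\mathrm{polylog}(T)\,r_T^*$.

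*c) Main Contributions:* Theorem 1 bounds both regrets for every link and every dimension. Theorem 2, our main result, gives the exact order of the worst ratio $r_T^a/r_T^*$. It establishes the inequality asked about in [3] for all the classes above, with the optimal power of the logarithm. (We do not address that problem for arbitrary classes.) Theorem 3 exhibits one link for which the equivalence holds exactly in the range found in [3]. The statements are in Section II and the proofs in Section III.

## II. Main Results

We begin with what is known beyond [3]. The closest work is [6], which proves $r_T^a\le d\log(1+2LT/d)+2d$. It also shows that the *worst* Lipschitz link has regret $\Theta(d\log T)$ for $d\le T^{2/3-\varepsilon}$, and regret $T^{2/3}$ up to logarithmic factors in high dimension. For an individual link, these results leave a polynomial gap between the lower bound on $r_T^*$ and the upper bound on $r_T^a$. General entropy bounds on $r_T^a$ appear in [7]–[9], and [7], [9] obtain $\tilde O(\sqrt T)$ for the link $(1+z)/2$. Sharp fixed design results for the logistic link are in [10], [11].

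Throughout, $J=\log T$. The constants in $\lesssim$ and $\asymp$ depend only on $L$ and $c$, and $T$ exceeds a threshold depending only on $L$ and $c$. We assume $d\le T$. Nothing is lost, because Gram–Schmidt orthogonalization along each path replaces any $d>T$ by $T$ without changing $S$.

For $z,z'\in(-1,1)$ put
$$\rho(z,z')=|\operatorname{artanh}z-\operatorname{artanh}z'|,\qquad \bar p=\frac{f(z)+f(z')}2,\qquad v=\bar p(1-\bar p),$$
and define
$$\Psi=\Psi_f(d,T)=\sup_{z,z'}\frac{T\,|f(z)-f(z')|}{1+\sqrt{Tv}\,\big(\rho(z,z')+d^{-1/2}\big)}.\tag{1}$$
Clearly $\Psi\le T$. Choosing $z,z'\in[-\frac12,\frac12]$ with $|f(z)-f(z')|=c$ shows that $\Psi\gtrsim\sqrt T$.

**Theorem 1** (Every Link)**.** *For all $f\in\mathcal F(L,c)$ and $d\le T$,*
$$d\log\Big(1+\frac\Psi d\Big)\lesssim r_T^*(f)\le r_T^a(f)\lesssim d\log\Big(1+\frac{T^{2/3}}d\Big).\tag{2}$$
*If $\Psi\le d\sqrt J$, then also*
$$r_T^a(f)\lesssim\Psi\sqrt{J\log\big(ed\sqrt J/\Psi\big)}.\tag{3}$$
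*If $d=T$, then $r_T^*(f)\asymp\Psi$.*

The two ends of (2) agree for the link $\frac12+z$ clipped to $[0,1]$. Indeed, taking $z'=-\frac12$ and $z=z'+\frac12\max\{d^{-1/2},T^{-1/3}\}$ gives $\Psi\gtrsim\min\{\sqrt T\,d^{1/4},T^{2/3}\}$. The worst link therefore has regret of order $d\log(1+T^{2/3}/d)$ for all $d$, which removes the logarithmic gap in [6].

**Theorem 2** (Price of Sequential Design)**.** *Let*
$$\Gamma(d,T)=\frac{J}{\log(J+\sqrt T/d)}+\sqrt{J\log_+(d/\sqrt T)}.$$
*For all $f\in\mathcal F(L,c)$ and $d\le T$,*
$$r_T^a(f)\lesssim\Gamma(d,T)\cdot d\log(1+\Psi/d)\lesssim\Gamma(d,T)\,r_T^*(f).\tag{4}$$
*If $L\ge4$ and $c\le1/4$, then for every $d\le T$,*
$$\sup_{f\in\mathcal F(L,c)}\frac{r_T^a(f)}{r_T^*(f)}\asymp\Gamma(d,T).$$

For $d\le T^{1/2-\varepsilon}$ the ratio is bounded, and (2) recovers Theorem 2 of [3]. The worst ratio has order $\log T/\log\log T$ at $d=\sqrt T$, and order $\log T$ for $d\ge T^{1/2+\varepsilon}$. The extremal link in Theorem 2 may depend on $d$ and $T$, but one link suffices to locate the threshold.

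**Theorem 3.** *There is a link $f_1\in\mathcal F(4,1/4)$ such that $r_T^*(f_1)\asymp d\log(1+\sqrt T/d)$ for all $d\le T$, while*
$$r_T^a(f_1)\asymp\begin{cases}dJ,& d\le\sqrt{T/J},\\[2pt] \sqrt{TJ\log\big(ed\sqrt{J/T}\big)},&\sqrt{T/J}\le d\le T.\end{cases}$$
*Hence, for $d=d(T)$, the ratio $r_T^a(f_1)/r_T^*(f_1)$ is bounded if and only if $d=O(T^{1/2-\varepsilon})$ for some $\varepsilon>0$.*

Several tools in the proofs come from earlier work. The block design is from [3], the smoothing of probabilities from [6], and the Gaussian change of measure from [12]. The functional $\mathcal W$ below is a weighted Gaussian Shtarkov integral, for whose unweighted form Mourtada [13] proved a comparison theorem. Lemma 3(b) adapts the two-maximizer proof of the contraction principle [14], and letting noise stand in for future rounds follows [15].

Our extremal links oscillate and approach zero, which suggests a question.

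**Problem 1** (Open Problem)**.** *What is the largest ratio $r_T^a/r_T^*$ over monotone Lipschitz links?*

## III. Proof of the Main Results

### A. Proof of Theorem 1

We first prove the lower bound.

**Lemma 1.** *Let $X\sim\mathrm{Bin}(m,p)$ with $0<p<1$. Then*
$$\frac{\mathbb E|X-mp|}{2p(1-p)}\ge\phi_m(p):=\frac m{2\sqrt{1+3mp(1-p)}}.$$
*The Shtarkov sum of $m$ i.i.d. Bernoulli labels with parameter in $[p_0,p_1]$ is at least $1+\int_{p_0}^{p_1}\phi_m$.*

*Proof:* Let $s=mp(1-p)$. The fourth central moment of $X$ is at most $s+3s^2$, so Hölder's inequality gives $\mathbb E|X-mp|\ge s/\sqrt{1+3s}$. The likelihood $P_p(y^m)$ is unimodal in $p$, so its maximum on $[p_0,p_1]$ equals $P_{p_0}(y^m)+\int_{p_0}^{p_1}(\partial_pP_p(y^m))_+\,dp$. Finally, $\sum_{y^m}(\partial_pP_p(y^m))_+=\mathbb E|X-mp|/(2p(1-p))$. ■

For $d=1$, take $x_t=1$ in every round. Lemma 1 gives $r_T^*\gtrsim\log T$, which suffices because $\Psi\le T$.

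Let $d\ge2$. Choose $z,z'$ attaining at least $\Psi/2$ in (1), and write $\Delta=|f(z)-f(z')|$ and $\rho=\rho(z,z')$. Since $v\ge\Delta/4$, we have $Tv\ge\Psi/8\ge1$. Put $n=\min\{d-1,\lfloor Tv\rfloor\}$ and $m=\lfloor T/n\rfloor$.

Cut the interval between $z$ and $z'$ into $N\le1+2\sqrt n\rho$ pieces of $\rho$-length at most $1/(2\sqrt n)$. Their images under $f$ cover the interval between $f(z)$ and $f(z')$, on which $p(1-p)\le2v$ by concavity. Some piece thus has an image containing a subinterval of it of length $\Delta/N$. If $a$ is the point of this piece closest to 0, the piece lies within distance $(1-|a|)/\sqrt n$ of $a$.

Let $e_0,\dots,e_n$ be orthonormal. Present each feature $\sqrt{|a|}\,e_0+\sqrt{1-|a|}\,e_i$, $1\le i\le n$, exactly $m$ times, and use the feature 0 in the remaining rounds. The parameters
$$w=\operatorname{sgn}(a)\sqrt{|a|}\,e_0+\sqrt{1-|a|}\sum_{i=1}^n u_ie_i,\qquad|u_i|\le n^{-1/2},$$
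lie in $\mathcal B^d$ and give the inner product $a+(1-|a|)u_i$ in block $i$. Their Shtarkov sum factors over the blocks. By Lemma 1, $r_T^*\ge n\log(1+\chi)$, where
$$\chi=\frac{m\Delta}{2N\sqrt{1+6mv}}\gtrsim\frac1n\cdot\frac{T\Delta}{\sqrt{Tv/n}+\sqrt{Tv}\,\rho}\gtrsim\frac\Psi n .$$
Here we used $1\le Tv/n\lesssim1+Tv/d$. Since $n\gtrsim\min\{d,\Psi\}$ and $n\log(1+\Psi/n)$ increases with $n$, the lower bound in (2) follows.

We turn to the upper bounds. The *$\eta$-smoothing* of a probability $p$ is $(p+\eta)/(1+2\eta)$, and its *angle* is $\theta(p)=\arcsin\sqrt p$. We use two facts.

- If every expert is replaced by the $\eta$-smoothing of an expert within $\eta$ of it at all nodes, then $\log S$ drops by at most $2\eta T$.
- Smoothing does not increase differences of angles. Indeed, the smoothed angle has derivative $\frac12[(p+\eta)(1-p+\eta)]^{-1/2}\le\theta'(p)$.

**Lemma 2.** *Let $\{p^w:w\in\mathcal B^k\}$ be experts on $n$ rounds with Shtarkov sum $S$, and let $\lambda,\sigma>0$. Suppose that experts $q^{u,w}$, $u\in\mathbb R^k$, satisfy*
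$$\mathbb E_{u\sim N(w,I/\lambda)}\big(p_t^w(1)-q_t^{u,w}(1)\big)^2\le\sigma^2/4$$
*for every $w$ and every node. Let $S_u$ be the Shtarkov sum of the $\sigma$-smoothed family $\{q^{u,w}:w\in\mathcal B^k\}$. Then*
$$\log S\le\tfrac k2\log(1+\lambda/k)+2\sigma n+\sup_u\log S_u .$$

*Proof:* Fix $w$, a node and a label. Let $p,q$ be the two probabilities of this label, and let $D=(p-q)_+$. Then
$$\mathbb E\log\frac{p+\sigma}{q+\sigma}\le\mathbb E\frac D{q+\sigma}\le\frac{\mathbb E[D+D^2/\sigma]}{p+\sigma}\le\frac\sigma{p+\sigma}\le\log\frac{p+\sigma}p .$$
Hence $\log p\le\mathbb E\log(q+\sigma)$. The prior $\Pi=N(0,(\lambda^{-1}+k^{-1})I)$ satisfies $\mathrm{KL}(N(w,I/\lambda)\|\Pi)\le\frac k2\log(1+\lambda/k)$. By Jensen's inequality,
$$\prod_tp_t^w(y_t)\le(1+\lambda/k)^{k/2}\,\mathbb E_{u\sim\Pi}\prod_t\big(q_t^{u,w}(y_t)+\sigma\big).$$
Take the supremum over $w$ and sum over $y^n$. ■

Apply Lemma 2 with $q_t^{u,w}(1)=f(\langle u,x_t\rangle)$ and $\sigma=2L/\sqrt\lambda$. Then $S_u=1$, so
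$$r_T^a\le\tfrac d2\log(1+\lambda/d)+4LT/\sqrt\lambda .$$
The choice $\sqrt\lambda=T/\min\{d,T^{2/3}\}$ completes the proof of (2).

The bounds involving $\Psi$ compare labels with Gaussian observations. Fix a finite set $W\subset\mathcal B^k$. For $G:W\to[0,\infty)$ and a matrix $V\succeq0$, let
$$\mathcal W(G,V)=\mathbb E_{Z\sim N(0,V)}\max_{w\in W}G(w)\,e^{\langle Z,w\rangle-w^\top Vw/2}.$$
Let $\Phi$ be the standard normal distribution function. Distributions $\gamma^w$ on $\{0,1\}$ are *controlled by* $x\in\mathbb R^k$ if $\gamma^w(1)=\Phi(\psi(w))$ with $|\psi(w)-\psi(w')|\le|\langle w-w',x\rangle|$. We write $G\gamma(y)$ for the function $w\mapsto G(w)\gamma^w(y)$.

**Lemma 3.** *(a) For every $\mu>0$, $\ \max G\le\mathcal W(G,V)\le e^{\mu/2}\det(I+V/\mu)^{1/2}\max G$.*

*(b) If $\gamma$ is controlled by $x$, then $\sum_y\mathcal W(G\gamma(y),V)\le\mathcal W(G,V+xx^\top)$.*

*Proof:* (a) Each exponential has mean one, which gives the lower bound. For the upper bound, add $\mu(1-|w|^2)/2\ge0$ to the exponent and maximize over $\mathbb R^k$. The result is $\mu/2+Z^\top(V+\mu I)^{-1}Z/2$, whose exponential has the stated mean.

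(b) Conditioning on $Z\sim N(0,V)$ reduces the claim to $V=0$. The right side is then $\int\max_wG(w)\Phi'(s-\langle w,x\rangle)\,ds$. Let $w_y$ maximize $G\gamma(y)$, and put $z_y=\langle w_y,x\rangle$. There is a half-line with probability $\Phi(\psi(w_1))$ under $N(z_1,1)$ and probability $\Phi(\psi(w_1)-|z_1-z_0|)\le\Phi(\psi(w_0))$ under $N(z_0,1)$. Bound the maximum from below using $w_1$ on this half-line and $w_0$ off it. ■

Part (b) uses up covariance $xx^\top$ in each round. With a fixed design the total can be supplied at the start. With a sequential design it must be replenished online, and the next lemma bounds the cost. Fix $0<\nu\le\lambda$ and put $\tau=\lambda-\nu$. For $V\succeq\nu I$ define
$$R(V)=\int_0^\tau\Big[\frac I{\nu+s}-(V+sI)^{-1}\Big]ds,\qquad\mathcal U(G,V)=\mathcal W\big(Ge^{-2\lambda w^\top R(V)w},V\big).$$
Note that $0\preceq R(V)\preceq\log(\lambda/\nu)I$ and $R(\nu I)=0$.

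**Lemma 4.** *If $V\succeq\nu I$ and $\gamma$ is controlled by $x$, then*
$$\sum_y\mathcal U(G\gamma(y),V+xx^\top)\le e^{3|x|^2/\lambda}\,\mathcal U(G,V).$$

*Proof:* Let $V_r=V+rxx^\top$ and $R_r=R(V_r)$. The derivative
$$\dot R_r=\int_0^\tau(V_r+sI)^{-1}xx^\top(V_r+sI)^{-1}ds$$
decreases in $r$ by the Sherman–Morrison formula. Hence $R_2-R_0\preceq2(R_1-R_0)$. Put
$$G_r(w)=G(w)e^{-\lambda w^\top(R_0+R_r)w}.$$
By Lemma 3(b), the left side of the claim is at most $\mathcal W(G_2,V_2)$. Also $\mathcal W(G_0,V_0)=\mathcal U(G,V)$.

Discard the points where $G=0$. For $\beta>0$ define the soft maximum
$$F_r(Z)=\frac1\beta\log\sum_w\exp\Big\{\beta\Big(\log G_r(w)+\langle Z,w\rangle-\tfrac12w^\top V_rw\Big)\Big\},$$
and let $h(r)=\log\mathbb E_{Z\sim N(0,V_r)}e^{F_r(Z)}$. As $\beta\to\infty$, $h(r)\to\log\mathcal W(G_r,V_r)$. It therefore suffices to prove $h'(r)\le\frac43|x|^2/\lambda$.

Fix $r$ and drop it from the notation. Let $\tilde{\mathbb E}$ be expectation under the density proportional to $e^{F(Z)-Z^\top V^{-1}Z/2}$. Put
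$$\bar w=\nabla F(Z),\qquad H=\tilde{\mathbb E}\,\nabla^2F\succeq0,\qquad Y=Z-V\bar w .$$
The first two derivatives of $F$ are bounded, which justifies the calculations below. The vector $\bar w$ is the mean of $w$ under the soft maximum weights, so Jensen's inequality gives $\partial_rF\le-\frac12\langle\bar w,x\rangle^2-\lambda\bar w^\top\dot R\bar w$. By the heat equation,
$$h'=\tilde{\mathbb E}\big[\tfrac12x^\top\nabla^2F\,x+\tfrac12\langle\bar w,x\rangle^2+\partial_rF\big]\le\tfrac12x^\top Hx-\lambda\,\tilde{\mathbb E}\,\bar w^\top\dot R\bar w.\tag{5}$$
The logarithm of the tilted density has gradient $-V^{-1}Y$. Integration by parts gives
$$\tilde{\mathbb E}\,\bar wY^\top=HV,\qquad\tilde{\mathbb E}\,YY^\top=V-VHV .$$
In particular, $\tilde{\mathbb E}\,YY^\top\preceq V$ and $H\preceq V^{-1}$.

Let $P_s=s(V+sI)^{-1}$, so that $P_0=0$ and $P_s'=V(V+sI)^{-2}$. Then
$$\begin{aligned}x^\top P_\tau HP_\tau x&=2\int_0^\tau x^\top P_sHP_s'x\,ds\\&=2\,\tilde{\mathbb E}\int_0^\tau\langle\bar w,(V+sI)^{-1}x\rangle\,\langle Y,s(V+sI)^{-2}x\rangle\,ds\\&\le\lambda\,\tilde{\mathbb E}\,\bar w^\top\dot R\bar w+\frac1\lambda\int_0^\infty s^2\,x^\top V(V+sI)^{-4}x\,ds .\end{aligned}$$
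Diagonalizing $V$ shows that the last integral equals $|x|^2/3$. Moreover,
$$x^\top(I-P_\tau)H(I-P_\tau)x\le x^\top V(V+\tau I)^{-2}x\le|x|^2/\lambda .$$
Since $H\succeq0$, the sum of these two quadratic forms is at least $\frac12x^\top Hx$. Substituting in (5) gives the required bound. ■

Call a family $\{p^w:w\in\mathcal B^k\}$ *$A$-regular* if $p_t^w(1)=\sin^2g_t(\langle w,x_t\rangle)$, where $x_t\in\mathcal B^k$ and $g_t:\mathbb R\to[0,\pi/2]$ is $A$-Lipschitz. Both $x_t$ and $g_t$ may depend on $y^{t-1}$. The family is *static* if neither does.

**Lemma 5.** *An $A$-regular family on $n$ rounds satisfies, for every $\lambda>0$,*
$$\log S\lesssim k\log(1+\lambda/k)+A^2n/\lambda+\lambda\log_+(k/\lambda).$$
*The last term can be omitted if the family is static.*

*Proof:* Put $\sigma=48A^2/\lambda$. The formula for $p^u$ makes sense for every $u\in\mathbb R^k$. At a given node, let $y^*$ be the less likely label under $p^u$, and let $\kappa_t=p_t^u(y^*)+\sigma$. Define $q_t^{u,w}(y^*)$ by clipping $p_t^w(y^*)$ to within $\kappa_t/2$ of $p_t^u(y^*)$.

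Write $\Delta=|p_t^w(y^*)-p_t^u(y^*)|$ and $\delta=A|\langle w-u,x_t\rangle|$. The square roots of the two probabilities differ by at most $\delta$. If clipping occurs, then $p_t^u(y^*)\le2\Delta$. In that case $\Delta\le\delta(2\sqrt{2\Delta}+\delta)$, and hence $\Delta\le10\delta^2$. For $u\sim N(w,I/\lambda)$ the mean squared clipping error is thus at most $300A^4/\lambda^2\le\sigma^2/4$. By Lemma 2 it remains to bound $S_u$ for a fixed $u$. There are finitely many label sequences, so we may restrict $w$ to a finite set $W$.

The smoothed expert can generate its label as follows. It first tosses a coin $b_t$ with success probability $2\kappa_t/(1+2\sigma)\le1$, which does not depend on $w$. If $b_t=0$, it outputs $1-y^*$. If $b_t=1$, it outputs $y^*$ with probability
$$\gamma_t^w(y^*)=\frac{q_t^{u,w}(y^*)+\sigma}{2\kappa_t}\in[\tfrac14,\tfrac34].$$
The square root of $q_t^{u,w}(y^*)$ is $A$-Lipschitz in $\langle w,x_t\rangle$ and at most $\sqrt{3\kappa_t/2}$. Also $(\Phi^{-1})'\le3.2$ on $[\frac14,\frac34]$. So when $b_t=1$, $\gamma_t$ is controlled by $\tilde x_t=4Ab_tx_t/\sqrt{\kappa_t}$. Since $\sigma\le\kappa_t$,
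$$\mathbb E_{b_t}e^{3|\tilde x_t|^2/\lambda}\le1+2\kappa_t(e^{\sigma/\kappa_t}-1)\le1+4\sigma.\tag{6}$$
Let $G_t(w)$ be the product of the first $t$ label probabilities given the coins. A maximum of sums is at most the sum of the maxima, so
$$S_u\le\sum_{b^n,y^n}\Big(\prod_t\Pr[b_t\mid y^{t-1}]\Big)\max_wG_n(w).$$
Put $\mu=\min\{\lambda,k\}$, and note that $\mu\lesssim k\log(1+\lambda/k)$.

In the static case the coins are independent with fixed parameters. Given the coins, let $V=\sum_t\tilde x_t\tilde x_t^\top$. Repeated use of Lemma 3(b), followed by Lemma 3(a), gives
$$\sum_{y^n}\max_wG_n(w)\le\mathcal W(1,V)\le e^{\mu/2}(\lambda/\mu)^{k/2}e^{\operatorname{tr}V/(2\lambda)}.$$
Averaging over the coins with (6) proves the static bound.

In general, take $\nu=\lambda\mu/k$ and $V_t=\nu I+\sum_{i\le t}\tilde x_i\tilde x_i^\top$. Lemma 3(a) gives $\max G_n\le(\lambda/\nu)^{2\lambda}\,\mathcal U(G_n,V_n)$. Lemma 4 and (6) give
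$$\mathbb E_{b_t}\sum_{y_t}\mathcal U(G_t,V_t)\le(1+4\sigma)\,\mathcal U(G_{t-1},V_{t-1}).$$
Finally, $\mathcal U(1,\nu I)\le e^{\mu/2}(1+\lambda/k)^{k/2}$ by Lemma 3(a). Since $\log(\lambda/\nu)=\log_+(k/\lambda)$, the claim follows. ■

The metric $\rho$ allows much larger slopes near $\pm1$ than Lemma 5 does. We handle them by changing coordinates.

**Lemma 6.** *Let $g:(-1,1)\to[0,\pi/2]$ be $A$-Lipschitz with respect to $\rho$, and suppose $\Lambda=A\sqrt T\ge T^{1/4}$. Consider the experts $\sin^2g(\langle w,x\rangle)$ with $|w|\le1-1/T$.*

*(a) For every feature sequence, $\log S\lesssim d\log(1+\Lambda/d)$.*

*(b) If $M=d\sqrt J/\Lambda\ge1$, then for every feature tree, $\log S\lesssim\Lambda\sqrt{J\log(eM)}$.*

*Proof:* Let $a\in\mathcal B^d$ and $0<\epsilon\le1$. Say that $(a,\epsilon)$ is a *chart* for $w$ on a set of rounds if
$$1-\langle w,a\rangle\le\epsilon\qquad\text{and}\qquad1-|\langle w,x_t\rangle|\ge\epsilon/2\ \text{ in those rounds}.$$
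Then $|w-a|^2\le2\epsilon$. Let $x'$ be whichever of $\pm x_t$ is closer to $a$, and put $D=\epsilon+|x'-a|^2\le3$. For both signs,
$$|x'-a|^2\le2|{\pm x_t}-w|^2+2|w-a|^2\le4(1\mp\langle w,x_t\rangle)+4\epsilon .$$
It follows that $1-|\langle w,x_t\rangle|\ge D/14$. We may therefore clip the argument of $g$ to $|z|\le1-D/14$ without changing the prediction of $w$. The clipped function is $14A/D$-Lipschitz on $\mathbb R$. Furthermore,
$$\langle w,x'\rangle=1+\langle a,x'-a\rangle+\sqrt{3\epsilon D}\,\langle u,\xi\rangle,$$
where
$$u=\frac1{\sqrt3}\Big(\frac{w-a}{\sqrt\epsilon},\frac{\langle w,a\rangle-1}\epsilon\Big),\qquad\xi=\frac{(x'-a,\sqrt\epsilon)}{\sqrt D}$$
both lie in $\mathcal B^{d+1}$. Since $\epsilon\le D$, all experts with chart $(a,\epsilon)$ belong, on those rounds, to one $25A$-regular family with parameter $u$.

(a) Let $a$ maximize $\langle w,a\rangle$ among $\pm x_1,\dots,\pm x_T$, and round $1-\langle w,a\rangle\in[1/T,1]$ up to a power of two $\epsilon$. This is a chart for $w$ on all rounds. Thus $O(TJ)$ static families contain all the experts. Add their Shtarkov sums and apply Lemma 5 with $\lambda=\Lambda\max\{1,\Lambda/d\}$. The additive term $O(J)$ is absorbed because $\Lambda\ge T^{1/4}$.

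(b) Given $w$ and a path, start with the chart $(0,1)$. Whenever $1-|\langle w,x_t\rangle|<\epsilon/2$, begin a new epoch at round $t$. Its chart has $a=\operatorname{sgn}(\langle w,x_t\rangle)x_t$, and its $\epsilon$ is the power of two with $\epsilon/2\le1-\langle w,a\rangle<\epsilon$.

Each change at least halves $\epsilon$, and $\epsilon>1/T$ always, so there are $O(J)$ epochs. There are $e^{O(J^2)}$ possible lists of starting rounds, signs and values of $\epsilon$. Fix one list and allow a separate parameter $u$ in each epoch. Sum over the labels from the last epoch backwards, using Lemma 5 in each epoch. Adding over the lists gives
$$\log S\lesssim J^2+J\lambda\big(1+\log_+(d/\lambda)\big)+\Lambda^2/\lambda .$$
Take $\lambda=\Lambda/\sqrt{J\log(eM)}$. ■

It remains to approximate an arbitrary link by one covered by Lemma 6. Put $A=\Psi/\sqrt T$, $\eta=\Psi/T$ and $\omega=A/\sqrt d$. By (1),
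$$f(z)-f(z')\le\eta+\sqrt v\,\big(A\rho(z,z')+\omega\big).\tag{7}$$
Let $g_\pm=\theta(f\pm\eta)$, with the argument clipped to $[0,1]$. We claim that
$$g_-(z)\le g_+(z')+A\rho(z,z')+\omega.\tag{8}$$
This is trivial unless the interval $[f(z')+\eta,f(z)-\eta]$ has positive length $l$. In that case its midpoint is $\bar p$, and concavity gives $p(1-p)\ge v(1-|s|)$ at $p=\bar p+sl/2$, $|s|\le1$. Integrating $\theta'$ gives $g_-(z)-g_+(z')\le l/\sqrt v$, so (7) implies (8).

Following McShane [16], set
$$g(z)=\inf_{z'}\{g_+(z')+A\rho(z,z')\},\qquad\tilde g=\max\{g,g_-\}.$$
Then $g$ is $A$-Lipschitz for $\rho$, and $g_--\omega\le g\le g_+$ by (8). Hence
$$|\tilde g-g|\le\omega,\qquad|\sin^2\tilde g-f|\le\eta.\tag{9}$$

If $d=T$, then $\omega=\eta$. So $f(\langle w,x\rangle)$ is within $2\eta+L/T$ of $\sin^2g(\langle(1-1/T)w,x\rangle)$. Smoothing and Lemma 6(a) give $r_T^*\lesssim\Psi$, which matches the lower bound in (2).

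To prove (3), let $\mathcal N\subset(1-1/T)\mathcal B^d$ be a $2/T$-net of $\mathcal B^d$ with $\log|\mathcal N|\lesssim dJ$. Apply $(\eta+2L/T)$-smoothing to the experts $\sin^2\tilde g(\langle w,x\rangle)$ and $\sin^2g(\langle w,x\rangle)$, $w\in\mathcal N$, and call the results $p^w$ and $q^w$. By (9), passing from the original class to $\{p^w\}$ costs $O(\Psi)$ in $\log S$. Also $|\sqrt p-\sqrt q|\le\omega$ for every $w$, node and label.

Let $M=d\sqrt J/\Psi\ge1$ and $\sigma=2M\omega^2$. Write $\hat q=q+\sigma$ and $\zeta=(p-q)/\hat q$. Then
$$p\le q+2\omega\sqrt q+\omega^2\le(1+1/M)\hat q,\qquad p\le(1+\zeta)\hat q .$$
Therefore $(p/\hat q)^M\le e^{\min\{M\zeta,1\}}\le1+M\zeta+M^2\zeta^2$. Since $\sum_y\hat q\zeta=0$ and $\hat q\zeta^2\le9\omega^2$, at every node
$$\sum_y\hat q\,(p/\hat q)^M\le1+22M^2\omega^2 .$$
Let $P_w$ and $\hat Q_w$ be the products of $p^w$ and $\hat q^w$ along a path. Hölder's inequality gives
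$$\sum_{y^T}\max_wP_w\le\Big(\sum_{y^T}\max_w\hat Q_w\Big)^{1-1/M}\Big(\sum_w\sum_{y^T}\hat Q_w\,(P_w/\hat Q_w)^M\Big)^{1/M}.$$
By Lemma 6(b), the logarithm of the first factor is at most $2\sigma T+O(\Psi\sqrt{J\log(eM)})$. The logarithm of the second is at most $\log|\mathcal N|/M+22M\omega^2T$. Since $dJ/M=M\omega^2T=\Psi\sqrt J$, this proves (3) and completes the proof of Theorem 1.

### B. Proof of Theorem 2

We first prove (4). Its second inequality is part of (2). For the first, let $K=\Psi/d\gtrsim\sqrt T/d$.

If $K\ge\sqrt J$, then $\log(1+K)\gtrsim\log(J+\sqrt T/d)$, and the bound $r_T^a\lesssim dJ$ from (2) suffices. If $K<\sqrt J$, the first term of $\Gamma$ has order $J/\log J$, and (3) gives
$$\frac{r_T^a}{d\log(1+K)}\lesssim\frac K{\log(1+K)}\sqrt{J\log(e\sqrt J/K)} .$$
We bound the right side in three ranges.

- For $J^{1/4}\le K<\sqrt J$ it is $O(J/\log J)$, because $K\sqrt{\log(e\sqrt J/K)}\le\sqrt J$.
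- For $1\le K<J^{1/4}$ it is $O(J^{3/4}\sqrt{\log J})$.
- For $K<1$ it is $O\big(\sqrt{J\log J+J\log_+(d/\sqrt T)}\big)$.

Each bound is $O(\Gamma)$, so (4) holds.

We now construct the extremal links. Let $A\ge1$ and $\epsilon_j=16^{-j}$ for $j\ge1$. Set $f_A(z)=\min\{\frac34,\frac12-z\}$ for $z\le\frac14$, and $f_A(z)=0$ for $z\ge1$. On the *$j$th window* $|z-1+\epsilon_j|\le\epsilon_j^2/A^2$, set
$$\sqrt{f_A(z)}=\frac{\epsilon_j}A+\frac A{\epsilon_j}\,|z-1+\epsilon_j|.\tag{10}$$
On the remaining gaps in $[\frac14,1)$, interpolate $\sqrt{f_A}$ linearly.

On the $j$th window, $\sqrt{f_A}\le2\epsilon_j/A$ and $1-z^2\le3\epsilon_j$. On the gaps, $\sqrt{f_A}$ is at most $\frac12$ and has slope at most 3 in absolute value. Hence $f_A\in\mathcal F(4,\frac14)$. The derivative of $\theta(f_A)$ with respect to $\operatorname{artanh}z$ is at most $2(1-z^2)|(\sqrt{f_A})'|\le6A$ in absolute value. Shrinking $w$ by the factor $1-1/T$ costs $O(1)$ after smoothing, so Lemma 6(a) yields
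$$r_T^*(f_A)\lesssim d\log(1+A\sqrt T/d).\tag{11}$$

A sequential adversary, by contrast, can exploit $\Omega(J)$ windows in turn, and several scales within each.

**Lemma 7.** *Let $n\le\min\{d-1,T^{0.55}\}$ be a power of two, let $\ell\ge1$ be an integer, and put $N_i=n/2^{i+1}$. If $1\le A\le T^{0.06}$ and $N_\ell\ge2A^4T^{0.02}$, then*
$$r_T^a(f_A)\gtrsim J\ell\,\min\big\{N_\ell,\ A\sqrt{T/(J\ell)}\big\}.$$

*Proof:* Let $J_0=\lfloor0.01\log_{16}T\rfloor$, so that $\epsilon_{J_0}\ge T^{-0.01}$ and $2^{J_0}\le n$. The tree has $J_0$ epochs. Put $u_0=e_0$. Epoch $j$ will produce a vector $u_j$, orthogonal to $u_0,\dots,u_{j-1}$, with entries $\pm n^{-1/2}$ in coordinates $1,\dots,n$ and zero elsewhere. Define
$$a_j=\frac{\sqrt{15}}4\sum_{s<j}4^{-s}u_s,\qquad w=a_{J_0+1}.$$
Then $|a_j|^2=1-\epsilon_j$ and $w\in\mathcal B^d$.

At the start of epoch $j$, the signs of $u_1,\dots,u_{j-1}$ split the $n$ coordinates into $2^{j-1}$ classes of equal size. Pair the coordinates within each class, and for each pair $\{s,s'\}$ form the *block* $(e_s-e_{s'})/\sqrt2$. These $n/2$ blocks are orthogonal to $u_0,\dots,u_{j-1}$.

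The epoch has levels $i=1,\dots,\ell$. At level $i$, group the current $2N_i$ blocks into pairs. For each pair $b,b'$, run a *test* that presents the unit vector
$$x=a_j+4^{-j}\xi,\qquad\xi=(b+b')/\sqrt2,$$
for $m_i=\lfloor T/(J_0\ell N_i)\rfloor$ rounds. The test accepts if the number of ones exceeds $m_ip_0$, where
$$\sqrt{p_0}=\frac{\epsilon_j}A+\delta,\qquad\sqrt{p_1}=\frac{\epsilon_j}A+2\delta,\qquad\delta=\frac{\sqrt{15}\,A}{12\sqrt{N_i}} .$$
Replace the pair by $(b+b')/\sqrt2$ if the test accepts, and by $(b-b')/\sqrt2$ otherwise.

After level $\ell$, let $u_j$ be the normalized sum of the remaining blocks. It has the required entries and orthogonality. It also halves every class, because paired coordinates receive opposite signs. Rounds left after the last epoch use the feature 0.

Consider a test at level $i$ of epoch $j$. By orthogonality,
$$\langle w,x\rangle=1-\epsilon_j+\frac{\sqrt{15}}4\,\epsilon_j\sum_{s=j}^{J_0}4^{j-s}\langle u_s,\xi\rangle .$$
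Here $|\langle u_j,\xi\rangle|$ equals $N_i^{-1/2}$ if the test accepts, and 0 otherwise. Since $\|\xi\|_1=\sqrt{n/N_i}$, the later terms of the sum total at most $\frac13N_i^{-1/2}$ in absolute value. The assumption on $N_\ell$ places $\langle w,x\rangle$ in the $j$th window. By (10), whatever the other tests do, $f_A(\langle w,x\rangle)\ge p_1$ if this test accepts and $f_A(\langle w,x\rangle)\le p_0$ if it does not.

Let $\alpha(p)=\Pr[\mathrm{Bin}(m_i,p)>m_ip_0]$, which increases with $p$. A list of test outcomes determines all the features and $w$. Under this $w$, the label sequences producing the list have probability at least the product of $\alpha(p_1)$ over accepted tests and $1-\alpha(p_0)$ over rejected tests. Summing over the lists gives
$$S\ge\prod_{\text{tests}}\big(1+\alpha(p_1)-\alpha(p_0)\big).\tag{12}$$

We have $m_i\gtrsim T^{0.45}/J^2$ and $T^{-0.14}\le p_0\le p_1\le1/64$, so $m_ip_0\ge1$. For $X\sim\mathrm{Bin}(m_i,p_0)$, Lemma 1 gives
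$$\alpha'(p_0)=\frac{\mathbb E|X-m_ip_0|}{2p_0(1-p_0)}\ge\frac14\sqrt{m_i/p_0}.$$
The log-likelihood is concave in $p$, so $|\alpha''(p)|$ is at most twice the Fisher information $m_i/(p(1-p))$. Thus $|\alpha''|\le3m_i/p_0$ on $[p_0,p_1]$. Taylor's formula and monotonicity yield
$$\alpha(p_1)-\alpha(p_0)\ge\tfrac18\min\big\{\tfrac1{12},(p_1-p_0)\sqrt{m_i/p_0}\big\}\gtrsim\min\big\{1,A\sqrt{m_i/N_i}\big\}.$$
By (12), each of the $J_0\ell$ levels contributes at least a constant times $\min\{N_i,A\sqrt{m_iN_i}\}$ to $\log S$. Since $m_iN_i\asymp T/(J\ell)$, the lemma follows. ■

If $d<T^{1/4}$, then $\Gamma\asymp1$ and the inequality $r_T^a\ge r_T^*$ suffices. Otherwise take the largest $n$ allowed in Lemma 7. We apply the lemma twice.

First, let $d\le T^{0.55}$, $\ell=1$ and $A=\max\{1,d\sqrt{J/T}\}$. The hypotheses hold because $A\le T^{0.06}$, and $A>1$ forces $d>\sqrt{T/J}$. Lemma 7 and (11) give
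$$r_T^a(f_A)\gtrsim dJ,\qquad r_T^*(f_A)\lesssim d\log(J+\sqrt T/d).\tag{13}$$

Second, let $d\ge\sqrt{T/J}$ and $A=1$. Take the largest $\ell$ with $N_\ell\ge\frac1{16}\sqrt{T/J}$. Then $\ell\ge1$, and $\ell\asymp\log(ed\sqrt{J/T})$ because $d\le T$. Lemma 7 and (11) give
$$r_T^a(f_1)\gtrsim\sqrt{TJ\log\big(ed\sqrt{J/T}\big)},\qquad r_T^*(f_1)\lesssim\sqrt T.\tag{14}$$

By (14), the second term of $\Gamma$ is attained whenever it is nonzero. By (13), the first term is attained for $d\le T^{0.55}$, and for larger $d$ the second term dominates. This completes the proof of Theorem 2.

### C. Proof of Theorem 3

The formula for $r_T^*(f_1)$ follows from (2), (11) and $\Psi\gtrsim\sqrt T$. Since $\Psi$ is nondecreasing in $d$, the last statement of Theorem 1 then gives $\Psi_{f_1}(d,T)\asymp\sqrt T$ for all $d\le T$.

The upper bounds on $r_T^a(f_1)$ follow from (3) when $d\sqrt J\ge\max\{\Psi,\sqrt T\}$, and from (2) otherwise. The lower bounds follow from (2) for $d<T^{1/4}$, from (13) for $T^{1/4}\le d\le\sqrt{T/J}$ (where $A=1$), and from (14) for larger $d$.

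Finally, these formulas give
$$\frac{r_T^a(f_1)}{r_T^*(f_1)}\gtrsim\min\Big\{\frac J{\log(2+\sqrt T/d)},\ \sqrt J\Big\}.$$
This tends to infinity along any subsequence on which $d\ge T^{1/2-o(1)}$. If there is no such subsequence, then $d=O(T^{1/2-\varepsilon})$ for some $\varepsilon>0$, and the ratio is bounded by (4). ■
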